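# Mean-square stability of linear systems over channels with zero-entropy transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Li and Su derived a variance recursion and a small gain criterion for single-input single-output linear time-invariant (LTI) loops closed over a channel with bounded i.i.d. delays. This paper determines how much randomness the recursion needs. For any delay distribution and receiver weights, we construct a stationary ergodic delay process with only $e^{O(\sqrt N)}$ patterns of length $N$, under which every such loop has exactly the same first and second moments as under i.i.d. delays. Conversely, suppose that the delay is not constant and some receiver weight is nonzero. Then any process that reproduces the variances of all nominally stable loops up to time $N$, even within a factor $e^{c\sqrt N}$, has at least $e^{c\sqrt N}$ patterns, where $c>0$ depends on the channel. Finally, if all weights are nonzero, periodic controllers stabilize over the constructed channel some plants that no LTI controller can stabilize.

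## 1 Introduction

Mean-square small gain theorems reduce the stability of a stochastic loop to a bound on an $\mathbb H_2$ norm. They originate with Willems and Blankenship [1] and were applied to fading channels by Elia [2]. For packets with independent and identically distributed (i.i.d.) transmission delays, such a theorem is given in [3, 4]. In [4], Lu, Li and Su first obtain a recursion for the variance of the control signal, and then deduce the stability criterion and the asymptotic variance from it.

The multichannel extension [5] retains i.i.d. delays. The related model in [6] is specified by the first two moments of a random impulse response. Markov delays are usually treated by jump-system methods [7], which lead to different criteria. It is therefore natural to ask how far independence can be relaxed without changing the formulas of [4].

This paper answers the question for the variance recursion. Randomness is measured by the number of delay patterns of length $N$ that can occur, which is exponential in $N$ for i.i.d. delays.

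- Theorem 1 constructs one stationary ergodic process with $e^{O(\sqrt N)}$ patterns that reproduces exactly the moments, up to any prescribed order, of all single-input single-output LTI loops.
- Theorem 2 shows that the exponent $\sqrt N$ is optimal for every nondegenerate channel. This holds even if only the variances of nominally stable loops are required, and only approximately.
- Theorem 3 shows that time invariance is essential. Over the constructed channel, with nonzero weights, a periodic controller stabilizes every plant in which no ratio of distinct nonzero poles is a root of unity.

Zero-entropy processes in which any $q$ coordinates are independent were constructed by Flaminio [8], and structured processes with white spectra are studied in [9]. Such properties do not suffice here (Remark 3), because a closed-loop variance involves products of arbitrarily many delay indicators. Our construction uses support reduction by Carathéodory's theorem, as in [10], applied repeatedly as in the recombination method of [11]. The rate $\sqrt N$ comes from counting integer partitions, as does the redundancy of renewal processes found by Csiszár and Shields [12]. To our knowledge, neither the existence of such delay processes nor the lower bound was known.

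Section 2 states the problem. Section 3 develops a polynomial model of the closed loop. Section 4 contains the construction and the lower bound. Section 5 treats periodic output feedback, Section 6 gives examples, and Section 7 concludes.

Throughout, $\mathbf E$ is expectation, $\delta(\cdot)$ is the Kronecker delta, and $\|\cdot\|_2$ is the $\mathbb H_2$ or Euclidean norm. Intervals $[s,t]$ are sets of integers.

## 2 Problem Formulation

### 2.1 The channel and the feedback loop

Let $\mathcal D\subset\{0,\dots,\tau\}$ be the set of possible delays and let $D=|\mathcal D|$. Fix a probability mass function (PMF) $p$ with $p_i>0$ for $i\in\mathcal D$, and real weights $\alpha_i$, $i\in\mathcal D$. A *delay process* is any random sequence $\{\tau_n\}_{n\ge0}$ in $\mathcal D$. The packet $u(n)$ arrives at time $n+\tau_n$, and the receiver produces

$$u_d(k)=\sum_{i\in\mathcal D}\alpha_i\,\delta(\tau_{k-i}-i)\,u(k-i).\tag{1}$$

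No packets are sent before time $0$. The loop is $y=P(v-u_d)$, $u=Ky$, with real scalar signals. The plant $P$ is LTI and strictly proper. Except in Section 5, the controller $K$ is LTI and proper. The input $v$ and the initial states are jointly independent of the delays.

The mean channel and the nominal system are

$$H(z)=\sum_i p_i\alpha_iz^{-i},\qquad G=\frac{PK}{1+PKH}.$$

Let $g$ be the impulse response of $G$. Suppose that the delays are i.i.d. with PMF $p$, the loop starts at rest, and $v$ is zero-mean white noise. It is shown in [4] that

$$\sigma_u^2(k)=\sum_{n=1}^k g^2(n)\sigma_v^2(k-n)+\sum_{n=1}^k\hat{\mathcal T}(n)\sigma_u^2(k-n),\tag{2}$$

where $\hat{\mathcal T}(n)=\frac12\sum_{i,j}p_ip_j[\alpha_ig(n-i)-\alpha_jg(n-j)]^2$.

For stable $G$ one has $\sum_n\hat{\mathcal T}(n)=\|\Phi G\|_2^2$, where $|\Phi|^2=\sum_ip_i\alpha_i^2-|H|^2$ on the unit circle. The loop is then mean-square input-output stable if and only if $\|\Phi G\|_2<1$. In that case, for constant $\sigma_v^2$,

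$$\lim_{k\to\infty}\sigma_u^2(k)=\frac{\|G\|_2^2}{1-\|\Phi G\|_2^2}\,\sigma_v^2.\tag{3}$$

### 2.2 Exact delay processes

Fix an integer $q\ge2$.

**Definition 1.** A delay process is *$q$-exact* if the following holds for all $P$ and $K$, and all inputs and initial states with finite $q$th moments. Every joint moment of order at most $q$ of $u$, $u_d$, $y$ and the states, taken at arbitrary times, equals its value under i.i.d. delays with PMF $p$.

**Definition 2.** The *pattern count* $\mathcal N(N)$ is the number of values that $(\tau_0,\dots,\tau_{N-1})$ takes with positive probability.

The recursion (2), the small gain criterion and the limit (3) are statements about first and second moments. Hence they hold over every $2$-exact process. The problem is to find how slowly $\mathcal N(N)$ can grow for such a process.

## 3 Polynomial input-output model of the closed loop

Let $\ell$ be the impulse response of $PK$, with $\ell(n)=0$ for $n\le0$. Let $f$ be the open-loop response to $v$ and the initial states. By (1),

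$$u(k)=f(k)-\sum_{n<k}\alpha_{\tau_n}\ell(k-n-\tau_n)u(n).$$

Iterating gives $u(k)=\sum_{n=0}^kR(k,n)f(n)$, where $R(n,n)=1$ and

$$R(k,n)=\sum_{n=n_0<\dots<n_j=k}\ \prod_{t=0}^{j-1}\big[-\alpha_{\tau_{n_t}}\ell(n_{t+1}-n_t-\tau_{n_t})\big].\tag{4}$$

Put $R_i(k,n)=\delta(\tau_k-i)R(k,n)$. We regard this as a polynomial in the indeterminates $\ell(1),\ell(2),\dots$, whose coefficients are functions of $\tau_n,\dots,\tau_k$.

Consider all products of at most $q$ polynomials $R_i(k,n)$ with $0\le n\le k<N$, including the empty product. Let $V_N$ be the space of functions on $\mathcal D^N$ spanned by their coefficients. This space does not depend on the plant or the controller.

**Lemma 1.** It holds that

$$\dim V_N\le(1+DN^2)^q\exp\big(\pi\sqrt{2qN/3}\big).\tag{5}$$

*Proof.* There are at most $(1+DN^2)^q$ products. By (4), every monomial $\ell(a_1)\cdots\ell(a_j)$ in such a product has $a_1+\dots+a_j\le qN$. Since the indeterminates commute, the monomial is determined by a partition of an integer not exceeding $qN$. For any $t>0$, the number of these partitions is at most

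$$e^{tqN}\prod_{a\ge1}(1-e^{-ta})^{-1}=\exp\Big(tqN+\sum_{j\ge1}\frac1{j(e^{tj}-1)}\Big)\le\exp\Big(tqN+\frac{\pi^2}{6t}\Big).$$

Minimizing over $t$ gives (5). ∎

Call a probability law on $\mathcal D^N$ *balanced* if it gives every function in $V_N$ the same mean as $p^{\otimes N}$ does.

**Lemma 2.**

1. Mixtures and limits of balanced laws are balanced, and so are their marginals on consecutive coordinates.
2. If $\mu$ on $\mathcal D^N$ and $\mu'$ on $\mathcal D^{N'}$ are balanced, then so is $\mu\otimes\mu'$.
3. If $(\tau_0,\dots,\tau_{N-1})$ has a balanced law for every $N$, then the process is $q$-exact, and any $q$ of its delays are independent with PMF $p$.

*Proof.* Part 1 follows from linearity and the shift invariance of (4).

For part 2, let $n<N\le k$. Each path in (4) has exactly one step from a time $s<N$ to a time $t\ge N$. Hence

$$R_i(k,n)=-\sum_{s=n}^{N-1}\sum_{t=N}^k\sum_{j\in\mathcal D}R_i(k,t)\,\alpha_j\ell(t-s-j)\,R_j(s,n).$$

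Each term contains one factor $R$ from each block. It follows that $V_{N+N'}\subset V_N\otimes V_{N'}$, which proves part 2.

For part 3, every signal in the loop is a deterministic linear combination of inputs, initial states and the variables

$$\delta(\tau_k-i)u(k)=\sum_nR_i(k,n)f(n).$$

Given the inputs and initial states, a product of at most $q$ signals therefore belongs to some $V_N$, and so has its i.i.d. mean. The last assertion follows from $R_i(n,n)=\delta(\tau_n-i)$. ∎

## 4 Exact delay processes and their pattern counts

### 4.1 An exact process with zero entropy

We use Carathéodory's theorem in the following standard form (see [10, 11]).

**Lemma 3.** Let $\mu$ be a law on a finite set, and let $V$ be a space of real functions containing the constants. There is a law, supported on at most $\dim V$ points of the support of $\mu$, that gives every function in $V$ the same mean as $\mu$ does.

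**Theorem 1.** For any $p$, $\alpha$ and $q\ge2$, there is a stationary ergodic $q$-exact delay process with marginal PMF $p$ such that

$$\mathcal N(N)\le e^{C\sqrt N}\qquad\text{for all }N\ge1.$$

The constant $C$ depends only on $q$ and $D$.

*Proof.* Let $N_j=9^j$. We construct balanced laws $\mu_j$ on $\mathcal D^{N_j}$, starting with $\mu_0=p$. Write $s_j$ for the size of the support of $\mu_j$.

By Lemma 2, $\mu_j^{\otimes9}$ is balanced. Apply Lemma 3 to it, preserving the means on $V_{N_{j+1}}$ and the joint law of each of the 36 pairs of blocks. The resulting law $\mu_{j+1}$ is balanced. Its nine blocks are pairwise independent with law $\mu_j$, and

$$s_{j+1}\le\dim V_{N_{j+1}}+36s_j^2.$$

By Lemma 1, $\dim V_N\le e^{c_0\sqrt N}$ for some $c_0=c_0(q,D)$. Put $c_1=\max\{c_0+1,\log72,\log D\}$. Then $s_j\le e^{c_13^j}$ by induction, since

$$e^{c_03^{j+1}}+36e^{2c_13^j}\le(e^{-3}+\tfrac12)e^{c_13^{j+1}}.$$

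Concatenate independent words of law $\mu_j$, and delete an initial segment whose length is independent and uniform on $[0,N_j-1]$. This gives a stationary law $\nu_j$ on sequences, all of whose windows are balanced by Lemma 2. By compactness, a subsequence of $\{\nu_j\}$ converges weakly to a stationary law $\nu$. By Lemma 2, $\nu$ is $q$-exact and has marginal PMF $p$.

We next count patterns. Let $j\ge i$. Under $\nu_j$, given the deleted length, the sequence is cut from a concatenation of words that each have law $\mu_i$. Choose $i$ with $N\le N_i<9N$. The first $N$ symbols lie within two consecutive words. Thus they belong to a set that does not depend on $j$ and has size at most

$$N_is_i^2\le9Ne^{6c_1\sqrt N}.$$

This set also has probability one under $\nu$, which gives the bound on $\mathcal N(N)$.

It remains to prove ergodicity. Fix a word $a$. For a word $w$, let $F(w)$ be the number of occurrences of $a$ in $w$, divided by the length of $w$. For a concatenation of words of length $N_i$, the value of $F$ is within $|a|/N_i$ of its average over those words. By pairwise independence, the standard deviation $\varepsilon_i$ of $F$ under $\mu_i$ satisfies

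$$\varepsilon_{i+1}\le\varepsilon_i/3+|a|/N_i.$$

Hence $\varepsilon_i\to0$. Under every $\nu_j$ with $j\ge i$, and therefore under $\nu$, the triangle inequality gives

$$\big\|F(\tau_0\cdots\tau_{N-1})-\mathbf E_{\mu_i}F\big\|_{L^2}\le\varepsilon_i+|a|/N_i+2N_i/N.$$

Let $N\to\infty$ and then $i\to\infty$. The limiting frequency of $a$, which exists by Birkhoff's theorem, is almost surely constant. Since $a$ is arbitrary, $\nu$ is ergodic. ∎

**Remark 1.** The process $\nu$ has entropy rate zero. Each intermediate process $\nu_j$ is also $q$-exact and has entropy rate at most $c_13^{-j}$. It is a function of a finite irreducible Markov chain, whose state is the current word and the position in it. Thus (2), (3) and the small gain criterion hold exactly over finite-state hidden Markov channels of arbitrarily small entropy rate.

### 4.2 A matching lower bound

We first study a binary model, to which the channel will be reduced in the proof of Theorem 2. Fix $\beta\in(0,1)$. In Lemmas 4–6, the constants $C,C_1,C_2,C_3\ge1$ depend only on $\beta$, and $C$ may change from line to line.

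Let $d\ge1$ be an integer and let $\kappa\ge2$ be an even integer. Put

$$m=\kappa d,\qquad M=4dm,\qquad I=[m,4m].$$

For $\xi\in\mathbb R^I$, set $h(1)=\beta^{-1/2}$, $h(n)=\xi_n/m$ for $n\in I$, and $h(n)=0$ otherwise. For a binary word $b=(b_1,\dots,b_{M-1})$, with the convention $b_0=b_M=1$, define

$$Z_b(\xi)=\sum_{0=n_0<\dots<n_j=M}\ \prod_{t=1}^jb_{n_t}h(n_t-n_{t-1}).\tag{6}$$

Let $Q(\xi)$ be the mean of $Z_b(\xi)^2$ when the bits are i.i.d. with mean $\beta$.

**Lemma 4.** If $\xi\ge0$ and $\|\xi\|_2^2\le12m$, then $Q(\xi)\le C^d$.

*Proof.* The polynomial $Q$ has nonnegative coefficients and degree at most $8d$. By scaling, it suffices to treat $\|\xi\|_2^2\le\epsilon^2m$, where $\epsilon=(1-\sqrt\beta)/4$.

Write $h(w)=\sum_nh(n)w^n=\beta^{-1/2}w+X(w)$. Then $\|X\|_2\le\epsilon/\sqrt m$, and $|X(w)|\le2\epsilon$ for $|w|\le1$. Put

$$\psi(w)=\sum_{n\ge1}\psi_nw^n=\frac{h(w)}{1-\beta h(w)}=\frac{\beta^{-1/2}w}{1-\sqrt\beta w}+\frac{X(w)}{(1-\sqrt\beta w)(1-\sqrt\beta w-\beta X(w))}.$$

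With $\sigma^2=\beta(1-\beta)$, the first term has squared norm $\sigma^{-2}$. The second has norm at most $C/\sqrt m$ and is divisible by $w^m$. Their inner product is therefore at most $C\beta^{m/2}$ in modulus. Hence $\sigma^2\|\psi\|_2^2\le\lambda$, where $\lambda=1+C/m$.

Substitute $b_n=\beta+(b_n-\beta)$ for $0<n<M$ in (6). Distinct products of the centered bits are orthogonal, so

$$\sigma^2Q(\xi)\lambda^{-M}=\sum_{j\ge1}\ \sum_{a_1+\dots+a_j=M}\ \prod_{t=1}^j\sigma^2\psi_{a_t}^2\lambda^{-a_t}.$$

The numbers $\sigma^2\psi_n^2\lambda^{-n}$ sum to at most one. The right side is thus the probability that a possibly terminating renewal process visits $M$. It follows that $Q(\xi)\le\sigma^{-2}\lambda^M\le C^d$. ∎

Now let $\mu$ be a law on binary words such that

$$e^{-d}Q(\xi)\le\mathbf E_\mu Z_b(\xi)^2\le e^dQ(\xi)\qquad\text{for all }\xi\in\mathbb R^I.\tag{7}$$

By Lemma 4,

$$\mathbf E_\mu Z_b(\xi)^2\le C_1^d\qquad\text{whenever }\xi\ge0\text{ and }\|\xi\|_2^2\le12m.\tag{8}$$

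We shall define a quantity $B(b)$ whose mean under $\mu$ is large compared with the contribution of any one word.

A path $\gamma$ in (6) consists of *runs* $[s_0,t_0],\dots,[s_j,t_j]$ of unit steps, where $s_0=0$, $s_i\le t_i$ and $t_j=M$. The runs are separated by $j\le4d$ *jumps*, with lengths $s_i-t_{i-1}\in I$. The path is *open* if $b=1$ on all its runs. Define its weight by

$$W(\gamma)=m^{-j}\beta^{-\sum_i(t_i-s_i)/2}.$$

Then

$$Z_b(\xi)=\sum_{\gamma\text{ open}}W(\gamma)\prod_{i\ge1}\xi_{s_i-t_{i-1}}.$$

A path is *central* if all its jump lengths lie in $[2m,3m-1]$. An ordered pair of paths is *even* if every length occurs an even number of times among the jumps of the two paths together. Let $B_J(b)$ be the sum of $W(\gamma)W(\gamma')$ over even pairs of open central paths with $J$ jumps in total. Finally, put $B(b)=\sum_{J\ge d}B_J(b)$.

**Lemma 5.** Under (7), it holds that $\mathbf E_\mu B(b)\ge C_2^{-d}$.

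*Proof.* Let $y\ge1$. Take $\xi_n=\pm y$ with independent fair signs on $[2m,3m-1]$, and $\xi_n=0$ elsewhere. The average of $Z_b(\xi)^2$ over the signs is $\sum_Jy^JB_J(b)$.

There are at least $m^{2d}$ central paths with $d$ jumps. Indeed, the jump lengths and the values $t_i-s_i\in[0,m-1]$ for $i<d$ can be chosen freely. If such a path has $U$ unit steps, it is open under the i.i.d. law with probability $\beta^{U+d-1}$, and $W(\gamma)^2=m^{-2d}\beta^{-U}$. Every pair $(\gamma,\gamma)$ is even, so the i.i.d. mean of $B_{2d}$ is at least $\beta^d$.

Also, (8) with $\xi\equiv1$ gives $\mathbf E_\mu\sum_JB_J\le C_1^d$. Averaging the left inequality of (7) over the signs therefore yields

$$e^{-d}\beta^dy^{2d}\le y^dC_1^d+y^{8d}\,\mathbf E_\mu B.$$

For $y=2eC_1/\beta$, the left side equals $2^dy^dC_1^d$. Hence $\mathbf E_\mu B\ge y^{-8d}$. ∎

**Lemma 6.** Under (7), every word $b$ satisfies $\mu(b)B(b)\le(C_3\kappa^{-1/80})^d$.

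*Proof.* Fix $b$ and put $\theta=\kappa^{-1/4}$.

*Step 1: reduction to independent runs.* Cover $[0,M]$ by $8d+1$ consecutive cells of $m/2$ integers each. The *type* of a path is the list of cells containing $s_0,t_0,\dots,s_j,t_j$. This list is nondecreasing and has at most $8d+2$ entries. Hence there are at most $2^{16d+3}$ types.

Consider a type that contains an open central path. Moving the endpoints within their cells changes each jump length by less than $m$, so the length stays in $I$. The open paths of this type therefore form a Cartesian product. Each run may be any interval on which $b=1$ and whose endpoints lie in the prescribed cells, subject to $s_0=0$ and $t_j=M$.

Fix two such types, with $J\ge d$ jumps in total. Let $\mathcal W$ be the sum of $W(\gamma)W(\gamma')$ over all open pairs of these types. Draw such a pair with probability $W(\gamma)W(\gamma')/\mathcal W$. Since the weights are multiplicative, all runs of the pair are independent. We bound $\mu(b)\mathcal W\Pr\{\text{the pair is even}\}$.

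Let $L_1,\dots,L_J$ be the jump lengths, and let $\rho(n)=\sum_a\Pr\{L_a=n\}$. Call a length $n$ *heavy* if $\rho(n)\ge\theta^2$, and *light* otherwise. Let $Y$ be the number of jumps of heavy length.

*Step 2: heavy lengths.* There are at most $8d\theta^{-2}$ heavy lengths. Take $\xi_n=\theta^{-1}$ for heavy $n$, and $\xi_n=1$ on the rest of $I$. Then $\|\xi\|_2^2\le4m+8d\theta^{-4}=12m$. By positivity and (8),

$$\mu(b)\mathcal W\,\mathbf E\,\theta^{-Y}\le\mu(b)Z_b(\xi)^2\le C_1^d.$$

In particular,

$$\mu(b)\mathcal W\le C_1^d,\qquad\mu(b)\mathcal W\Pr\{Y\ge d/2\}\le C_1^d\theta^{d/2}.\tag{9}$$

*Step 3: coincidences of light lengths.* For $a\ne a'$, let $E_{aa'}$ be the event that $L_a=L_{a'}$ and this length is light. We claim that, for each $a$,

$$\sum_{a'\ne a}\Pr(E_{aa'})\le\eta:=\frac{5\theta}{1-\beta}.\tag{10}$$

A jump that shares no run with jump $a$ has length independent of $L_a$. Together, these jumps contribute at most $\sum_{n\text{ light}}\Pr\{L_a=n\}\rho(n)\le\theta^2$.

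At most two jumps share a run with jump $a$. For one of them, let $[s,t]$ be the common run, $t'$ the end of the preceding run, and $s'$ the start of the following run. The two lengths agree when

$$s+t=t'+s'.\tag{11}$$

If the realized values of $t'$ and of $[s,t]$ both have probability at least $\theta$, then $s-t'$ is heavy. So only two cases can contribute.

- *The value of $t'$ has probability below $\theta$.* Given $[s,t]$ and $s'$, equation (11) determines $t'$. This case has probability at most $\theta$.
- *The value of $[s,t]$ has probability below $\theta$.* Given $t'$ and $s'$, equation (11) determines $s+t$. The probabilities of the admissible intervals with a given sum $s+t$ are distinct terms of a geometric progression with ratio $\beta$. Those below $\theta$ sum to at most $\theta/(1-\beta)$.

The total is at most $\theta^2+2\theta+2\theta/(1-\beta)$, which proves (10).

*Step 4: even pairs.* Suppose that the pair is even and $Y<d/2$. Its jumps of light length can be grouped into more than $d/4$ couples of equal length. Each couple shares runs with at most four other couples. Hence we can select $r=\lceil d/20\rceil$ couples, no two of which share a run.

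For any fixed selection of this kind, the events $E_{aa'}$ are independent. Sum first over the set of $r$ first members of the couples, and then over their partners using (10). This gives

$$\Pr\{\text{even},\ Y<d/2\}\le\min\Big\{1,\binom Jr\eta^r\Big\}\le2^{8d}\eta^{d/20}.$$

Combining this with (9) and summing over pairs of types, we obtain

$$\mu(b)B(b)\le2^{32d+6}C_1^d\big(\theta^{d/2}+2^{8d}\eta^{d/20}\big)\le(C_3\theta^{1/20})^d.\qquad∎$$

We now return to the delay channel. The next assumption excludes only a constant delay and a receiver that is identically zero.

**Assumption 1.** $D\ge2$, and $\alpha_i\ne0$ for some $i\in\mathcal D$. The least such $i$ is denoted by $i_0$.

**Theorem 2.** Under Assumption 1, there are $c>0$ and $N_*$, depending only on $i_0$ and $p_{i_0}$, for which the following holds. Let $N\ge N_*$, and let $\{\tau_n\}$ be any delay process, stationary or not. Take $P=z^{-1}$ and start the loop at rest. Let $v(0)$ have zero mean and unit variance, and let $v(k)=0$ for $k\ge1$. Suppose that, for every LTI controller stabilizing the nominal loop and every $k\le N$,

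$$e^{-c\sqrt N}\sigma_u^2(k)\le\mathbf E\,u^2(k)\le e^{c\sqrt N}\sigma_u^2(k),\tag{12}$$

where $\sigma_u^2$ is the solution of (2). Then $\mathcal N(N)\ge e^{c\sqrt N}$.

*Proof.* Let $\beta=p_{i_0}$ and $a=i_0+1$. Fix an even $\kappa$ so large that $C_2C_3\kappa^{-1/80}\le e^{-1}$. Put

$$N_*=4\kappa a,\qquad d=\big\lfloor\sqrt{N/N_*}\big\rfloor,\qquad c=\frac1{2\sqrt{N_*}}.$$

Then $d\ge c\sqrt N$, and the time $k=aM-i_0$ is at most $N$.

Any values $\ell(1),\dots,\ell(k)$ are produced by some nominally stabilizing controller. To see this, put $L=\sum_{n=1}^k\ell(n)z^{-n}$, and let $G$ be the series $L/(1+LH)$ truncated after $z^{-k}$. Take $K=zG/(1-GH)$. This controller is stabilizing, since $PH$ and the Youla parameter $zG$ are stable. Moreover, $PK$ agrees with $L$ up to $z^{-k}$.

Given $\xi\in\mathbb R^I$ and $\Lambda>0$, choose

$$\ell(as-i_0)=-\alpha_{i_0}^{-1}\Lambda^{as}h(s),\qquad1\le s\le M,$$

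and set the other values $\ell(n)$, $n\le k$, to zero. We have $u(k)=v(0)\sum_{n\ge1}R(k,n)\ell(n)$.

By (4), a path $0<n_1<\dots<n_j=k$ contributes only if $\tau_{n_t}\ge i_0$ for all $t<j$. Its degree in $\Lambda$ is

$$aM-\sum_{t<j}(\tau_{n_t}-i_0).$$

The degree equals $aM$ only when all these delays equal $i_0$, and then every $n_t$ is congruent to $-i_0$ modulo $a$. Hence, with $b_s=\delta(\tau_{as-i_0}-i_0)$ for $0<s<M$,

$$\lim_{\Lambda\to\infty}\big(-\alpha_{i_0}\Lambda^{-aM}u(k)\big)=v(0)Z_b(\xi).$$

There are finitely many delay patterns, so this limit can be taken in (12), both for the given process and for the i.i.d. one. Thus the law $\mu$ of $b$ satisfies (7). By Lemmas 5 and 6, its support has at least

$$\frac{C_2^{-d}}{(C_3\kappa^{-1/80})^d}\ge e^d$$

elements. Since $b$ is a function of $(\tau_0,\dots,\tau_{N-1})$, the theorem follows. ∎

**Remark 2.** Under Assumption 1, Theorems 1 and 2 show that the least possible growth of $\log\mathcal N(N)$ for a $q$-exact process is $\Theta(\sqrt N)$. The lower bound also applies if (2) is assumed to hold exactly, but only for loops with $\|\Phi G\|_2<1$. Indeed, $\mathbf E\,u^2(k)$ and $\sigma_u^2(k)$ are polynomials in $g(1),\dots,g(k)$, so agreement near zero implies agreement everywhere.

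**Remark 3.** Lemma 3 gives a law on $\mathcal D^N$ with at most $(1+DN)^q$ patterns, under which any $q$ delays are independent with PMF $p$. Under Assumption 1 and for large $N$, Theorem 2 shows that this law violates (12). Hence prescribing the channel's moments up to a fixed order does not imply (2).

## 5 Stabilization via periodic output feedback

An LTI controller has the same mean-square behavior over the channel of Theorem 1 as over the i.i.d. channel. We now show that a periodic controller can exploit the small number of patterns.

**Assumption 2.** All weights $\alpha_i$, $i\in\mathcal D$, are nonzero. The plant has a minimal realization of order $n_P$ with state $x$, and no ratio of two distinct nonzero poles is a root of unity.

Split the realization into a nilpotent part and a part $(A_1,B_1)$ with $A_1$ invertible. We use the Skolem–Mahler–Lech theorem [13]: a real linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression.

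**Lemma 7.** Under Assumption 2, there is $r\ge1$ such that, for every $(i_1,\dots,i_r)\in\mathcal D^r$, the vectors

$$A_1^{-k_j}B_1,\qquad k_j=(j-1)(\tau+1)+i_j,\quad1\le j\le r,$$

span the state space of $A_1$.

*Proof.* Otherwise, König's lemma gives an infinite sequence $i_1,i_2,\dots$ whose vectors span a proper subspace. Then $w^TA_1^{-k_j}B_1=0$ for all $j$ and some $w\ne0$. The $k_j$ are strictly increasing, so $w^TA_1^{-k}B_1$ vanishes on a progression $k_0,k_0+t,k_0+2t,\dots$.

The map $z\mapsto z^{-t}$ is injective on the spectrum of $A_1$ and has nonzero derivative there. Hence $A_1$ is a polynomial in $A_1^{-t}$, and $(A_1^{-t},B_1)$ is controllable. This forces $w^TA_1^{-k_0}=0$, a contradiction. ∎

**Theorem 3.** Let the delays be those of Theorem 1, and let Assumption 2 hold. There is a linear output feedback controller with finite memory and some period $T$, using no acknowledgments, such that almost surely

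$$\|x(k)\|_2+|u(k)|\le C\sum_{n=k-2T}^{k-1}|v(n)|\qquad\text{for all }k\ge2T.$$

Here $C$ is deterministic and does not depend on the initial state.

*Proof.* Divide time into rounds of length $T_0=2n_P+r(\tau+1)$. Each round is assigned in advance a guess $(i_1,\dots,i_r)\in\mathcal D^r$.

During the first $n_P$ steps of a round, the controller sends zeros. From the outputs it forms a linear state estimate that is exact when $v=0$. It then sends $r$ packets, spaced $\tau+1$ steps apart, and sends zeros at all other times. By Lemma 7, these packets can be chosen linearly in the estimate so that the state of $A_1$ ends the round at zero, provided $v=0$ and the guessed delays are correct.

All $r$ packets arrive before the last $n_P$ steps. During those steps the nilpotent state vanishes when $v=0$. Thus a round with a correct guess has zero state transition matrix.

Now draw independent uniform guesses for $s$ consecutive rounds. For a fixed delay pattern, all the guesses are wrong with probability $(1-D^{-r})^s$. By Theorem 1, for large $s$,

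$$\mathcal N(sT_0)(1-D^{-r})^s<1.$$

Hence some fixed list of guesses is correct in at least one round for every possible pattern. Repeat this list with period $T=sT_0$. By stationarity, almost surely the transition matrix of every period is zero.

It follows that $x(k)$ and $u(k)$ are linear functions of the inputs in the current and preceding periods. Their coefficients take finitely many values, which proves the bound. ∎

**Remark 4.** For comparison, let $D\ge2$, let all weights be nonzero, and take $P=1/(z-\lambda)$ with $\lambda>1$. Suppose that the delays are i.i.d., and that $v$ is i.i.d. with zero mean and positive variance. Put $\chi_n=\alpha_{\tau_n}\lambda^{-\tau_n}$ and

$$\zeta(k)=x(k)-\sum_{n<k\le n+\tau_n}\lambda^{k-1-n}\chi_nu(n).$$

Then $\zeta(k+1)=\lambda\zeta(k)+v(k)-\chi_ku(k)$. As in the uncertainty threshold principle [14], every causal controller gives

$$\mathbf E\,\zeta^2(k+1)\ge\lambda^2\Big(1-\frac{(\mathbf E\chi_0)^2}{\mathbf E\chi_0^2}\Big)\mathbf E\,\zeta^2(k)+\sigma_v^2.$$

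The bracket tends to $1-p_{i_0}>0$ as $\lambda\to\infty$. So, for large $\lambda$, no causal controller keeps $x$ and $u$ bounded in mean square over the i.i.d. channel. By exactness, no LTI controller does so over the channel of Theorem 1. Over that channel, Theorem 3 nevertheless stabilizes the plant for every $\lambda$.

## 6 Numerical Example

The smallest effect can be checked by hand. Let $p$ be uniform on $\mathcal D=\{2,3\}$, and let $q=2$. In a window of length three, (4) gives $R(k,n)=0$ for $k>n$. Hence $V_3$ is spanned by functions of at most two delays, and the uniform law on

$$\{222,\ 233,\ 323,\ 332\}$$

is balanced. By Lemma 2, independent blocks with this law form a $2$-exact process, although every third delay is determined by the preceding two.

The example in [4] has $p=(0.6,0.3,0.1)$ and $\alpha=(0.6,0.4,0)$. Over $N=10^6$ steps, the i.i.d. channel has $3^{10^6}$ patterns. By Lemma 3 and (5) with $q=2$, a law on fewer than $2^{5317}$ of these patterns gives the same second moments over this horizon, for every LTI plant and controller. Over the process of Theorem 1, all the variances in that example are unchanged at all times.

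## 7 Conclusion

For single-input single-output LTI loops, the variance recursion and small gain criterion of [4] hold exactly over a stationary ergodic delay process with $e^{O(\sqrt N)}$ patterns of length $N$. For nondegenerate channels, the recursion requires $e^{\Omega(\sqrt N)}$ patterns, even in approximate form. This determines, up to the constant in the exponent, how far the pattern count of the i.i.d. model can be reduced.

The lower bound concerns the transient variances. We have not proved it for processes that reproduce only the stability criterion or only the limit (3). The best constant in the exponent also remains open.
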